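# Logarithmic Collapse in Systems of Stein Variational Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic approximation theory reduces the long-run behavior of Stein variational gradient descent (SVGD) to the limit sets of an $N$-particle differential equation. However, it does not describe these sets. In this paper, we ask how many *distinct* particles remain in the simplest of them, the rest points. We consider exact, full-batch SVGD with the Gaussian kernel, for any dissipative potential with bounded Hessian. On the line, every rest point has $O(\log N)$ distinct particles, and this order is attained. In dimension $d$, a stable rest point has at least $c(\log N)^d$ distinct particles, and it can exceed this order substantially only by having superpolynomially slow modes. In every dimension, every rest point is at Wasserstein distance at least $c/\log N$ from the target, while the stable ones are within $C/\sqrt{\log N}$. For example, a run that starts from an exact sample and converges must lose its polynomial accuracy, even with the median heuristic.

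## 1 Introduction

SVGD approximates a density $\pi\propto e^{-V}$ by $N$ particles that descend a smoothed gradient of $V$ while repelling each other [17]. The repulsion is meant to keep the particles apart, so that a converged run can serve as a sample of size $N$.

Karimi, Hsieh and Krause [14] relate the iterates of SVGD, and of its noisy and biased variants, to the limit sets of the continuous-time particle system. They then appeal to uniform propagation of chaos to argue that these sets are close to $\pi$ in Wasserstein distance. One step of their proof invites a closer look. To establish dissipativity on average, they keep only the interaction of each particle *with itself*, a term of order $1/N$ that is absent from the mean-field equation [14, App. C.2].

This term holds the outermost particle, and with it the whole cloud, inside a bounded region. The target has unbounded support, so the velocity field cannot be negligible at the edge of the cloud. For the Gaussian kernel this field is analytic, and a defect at the edge is felt everywhere. This suggests a question which, to our knowledge, has not been asked: *when SVGD comes to rest, how many of its particles are still distinct?*

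**§ Contributions.** We show that the answer is governed by $\log N$.

1. On the line, the largest number of distinct particles in a rest point is $\Theta(\log N)$. Every convergent trajectory started from distinct points ends with this many.

2. In dimension $d$, the count is $\Theta((\log N)^d)$ for stable rest points whose relaxation rates are not superpolynomially small.

3. Every rest point, stable or not, has Wasserstein error at least $c/\log N$. Stable rest points are nevertheless consistent in $\mathcal W_2$, at a logarithmic rate.

4. We draw consequences for stochastic approximation schemes, stopping rules and the median heuristic.

SVGD is not a gradient flow [19], and we do not prove that its trajectories converge. Corollary 3 and Proposition 1 below hold without any such hypothesis.

## 2 Illustration: Sampling a Standard Gaussian on the Line

Take $V(z)=z^2/2$ and the kernel $e^{-(z-y)^2/2}$. Particles $x^1,\dots,x^N$ are at rest exactly when each is a zero of

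$$f(z)=\sum_{j=1}^N (z-2x^j)\,e^{zx^j-(x^j)^2/2}.$$

Let $R=\max_j|x^j|$, and suppose $R>0$. By symmetry we may assume $x^1=R$. With $r_j=R-x^j\in[0,2R]$, the equation $f(R)=0$ reads

$$\sum_j(2r_j-R)\,e^{-r_j^2/2}=0.$$

The self-interaction $j=1$ contributes $-R$. Any other term is positive only if $r_j>R/2$, and is then at most $3Re^{-R^2/8}$. Hence $R^2\le 8\log(3N)$.

**§ From confinement to collapse.** At $z_0=3R$, every factor $z_0-2x^j$ is at least $R$. On the complex circle $|z-z_0|=4eR$ we therefore have

$$|f(z)|\le(4e+5)\,e^{4eR^2}f(z_0).$$

All particles lie within $4R$ of $z_0$. By Jensen's formula, the number of distinct particles is at most

$$4eR^2+\log(4e+5)\le 87\log(3N)+3 .$$

Thus, for $N\ge700$, no rest point has pairwise distinct particles. A million particles at rest occupy at most $1300$ positions.

## 3 Rest Points of the Particle System

This section extends the example to general targets and dimensions, and shows that the logarithm is the correct order.

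### 3.1 The algorithm and its flow

Let $K(z,y)=e^{-|z-y|^2/2h^2}$. A configuration $x=(x^i)_{i\le N}\in(\mathbb R^d)^N$, with $N\ge2$, has empirical measure $\mu_x$ and velocity field

$$v(z)=\int K(z,y)\Big(\frac{z-y}{h^2}-\nabla V(y)\Big)\,\mu_x(dy). \tag{1}$$

The aggregated drift is $\boldsymbol b(x)=(v(x^i))_{i\le N}$, and we call $\max_i|v(x^i)|$ the *speed* of $x$. The flow and its stochastic approximation schemes are

$$\dot X_t=\boldsymbol b(X_t), \tag{Flow}$$

$$x_{k+1}=x_k+\gamma_{k+1}\{\boldsymbol b(x_k)+P_{k+1}\}. \tag{SA}$$

Plain SVGD is the case $P_k=0$.

### 3.2 Rest points and survivors

**Definition 1.** A configuration $x$ is a *rest point* if $\boldsymbol b(x)=0$. Its number of *survivors* $M(x)$ is the number of distinct points among $x^1,\dots,x^N$. A rest point is *stable* if the Jacobian $J$ of $\boldsymbol b$ at $x$ has no eigenvalue with positive real part. For $d=1$, it is *saturated* if $v'\le0$ at every position shared by two or more particles.

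### 3.3 Technical Assumptions

**§ On the target.** We use the Lipschitz and dissipativity conditions of [14, Cor. 2], for a $C^2$ potential. Neither convexity nor analyticity of $V$ is required.

**Assumption 1.** *$V\in C^2(\mathbb R^d)$, $\|\nabla^2V\|\le L$, and $\langle z,\nabla V(z)\rangle\ge m|z|^2-m'$ for some $m>0$ and $m'\ge0$.*

**§ On the kernel.** The bandwidth may depend on $N$.

**Assumption 2.** *$0<h\le h_0$.*

Unless stated otherwise, $c,C>0$ depend only on $V$, $d$ and $h_0$, and may change from line to line. We set

$$\Lambda=h^{-2}\big(\log N+h^{-2}\big),$$

so that $\Lambda\asymp\log N$ for a fixed bandwidth.

### 3.4 Main Results

The following theorems hold under Assumptions 1 and 2. Complete proofs are in Appendices A and B.

**Theorem 1** (Few survivors). *Let $x$ be a rest point with $M$ survivors.*

- *(a) If $d=1$, then $M\le C\Lambda$.*
- *(b) In any dimension, if $M\ge C\Lambda^d$, then at least $M/4$ eigenvalues of $J$, counted with multiplicity, have modulus at most $\exp(-cM^{1/d})$.*

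In particular, fix $h$ and $a>0$. If all but a bounded number of eigenvalues have modulus at least $N^{-a}$, then $M=O((\log N)^d)$.

*Remark.* Part (a) has no literal analogue for $d\ge2$. For the standard Gaussian, put the particles on a centered regular $N$-gon of radius $s$, at angles $\theta_j=2\pi j/N$. The velocity at each particle is radial, with signed length

$$\frac sN\sum_j e^{-s^2(1-\cos\theta_j)/h^2}\Big(\frac{1-\cos\theta_j}{h^2}-\cos\theta_j\Big).$$

This is positive for small $s$ and negative for large $s$, so some rest point has $M=N$. The next theorem shows that such survivors cannot fill space.

**Theorem 2** (Logarithmic accuracy). *Every rest point satisfies*

$$\mathcal W_1(\mu_x,\pi)\ge c/\Lambda .$$

*More generally, let $S=C_0h\sqrt\Lambda$ be the radius from Lemma A.1, and let $1\le r\le S$. Every configuration of speed at most $(r/2S)^{C\Lambda}$ satisfies $\mathcal W_1(\mu_x,\pi)\ge ce^{-Lr^2}/\Lambda$. Both bounds remain true after any reweighting of the particles.*

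**Theorem 3** (Converse bounds). *Fix $h$, and let the constants depend on it. Suppose that $x$ is a stable rest point, or that $d=1$ and $x$ is a saturated rest point. Then*

$$M(x)\ge c(\log N)^d\qquad\text{and}\qquad\mathcal W_2(\mu_x,\pi)\le C/\sqrt{\log N}.$$

*For $d=1$, a saturated rest point exists for every $N$.*

*Proof sketch.* The self-interaction confines a slow configuration to a ball of radius $S$. On this scale, $v$ is a Gaussian factor times a polynomial of degree $O(\Lambda)$, up to a tiny error. The polynomial cannot itself be tiny, because all particles push in the same direction at a point outside the ball. Theorems 1 and 2 then follow from bounds on zero sets. Conversely, stability forces Stein's identity to hold accurately at all frequencies up to order $\sqrt{\log N}$. This gives Theorem 3. ∎

**§ A note on the literature.** The finite-particle theory of SVGD consists mainly of upper bounds. After the first rate of Shi and Mackey [24], Banerjee, Balasubramanian and Ghosal [3] obtained a time-averaged kernel Stein discrepancy of order $N^{-1/2}$; see also [13]. They also gave Wasserstein rates for Matérn kernels with a bilinear term. Uniform-in-time results are now available for time averages and for special finite-rank kernels [2], for SVGD with Langevin noise [4], and for target-adapted kernels on compact manifolds [25]. These results do not describe the rest points for the Gaussian kernel.

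Liu and Wang [18] showed that a rest point integrates exactly the Stein transforms of the functions $K(\cdot,x^i)$. By Theorem 1(a), on the line these span only $O(\log N)$ dimensions. Our collapse also differs from variance collapse in high dimension [1], and from the collapse onto a mode discussed in [28]. It occurs in fixed dimension, for rest points that converge to $\pi$ in $\mathcal W_2$.

Several of our tools are borrowed. Jensen's formula was used to count the atoms of capacity-achieving inputs [10] and of maximum likelihood mixing distributions [22]. Atomic steady states for analytic interactions appear in [11]. The combination of Remez's inequality with a covering bound follows Yomdin [27], and counting zeros by Taylor approximation and Bézout's theorem is in the spirit of [6]. Trigonometric lower bounds on the number of atoms appear in [20]. Saturated rest points come from population dynamics [12]. The trace identity in Appendix B.3 is the divergence computation of [3].

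## 4 Applications

We now turn to runs of the algorithm. The proofs are in Appendix C.

### 4.1 Convergent Runs

**Corollary 1.** *Fix $h$. On the line, every convergent solution of* (Flow) *started from distinct points has a limit with $c\log N\le M\le C\log N$. In any dimension, for Lebesgue-almost every initial configuration, the limit $x$, if it exists, satisfies*

$$c/\log N\le\mathcal W_1(\mu_x,\pi)\le\mathcal W_2(\mu_x,\pi)\le C/\sqrt{\log N}.$$

**Corollary 2.** *Let $\tau_k=\sum_{j\le k}\gamma_j\to\infty$, and suppose $\sum_{j\le k}\gamma_jP_j=o(\tau_k)$. If* (SA) *converges, then its limit obeys Theorems 1 and 2. For the noise, bias and step-sizes of [14, Assumptions 4 and 5], the condition on $P$ holds almost surely on the event of convergence.*

**§ Comparison to prior work.** The qualitative conclusion of [14, §4.2], closeness to $\pi$ in $\mathcal W_2$, is thus correct at stable rest points. However, no polynomial rate for the empirical measure is compatible with convergence of the iterates.

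### 4.2 Stopping Rules

An independent sample from $\pi$ has Wasserstein error polynomially small in $N$. No configuration of this quality is close to being at rest.

**Corollary 3.** *Fix $h$ and $a>0$. There is $C_a$ such that, for large $N$, every configuration with $\mathcal W_1(\mu_x,\pi)\le N^{-a}$ has speed greater than $N^{-C_a}$.*

A rule that stops once the speed falls below $N^{-C_a}$ therefore never returns an $N^{-a}$-accurate sample.

### 4.3 The Median Heuristic

In practice one sets $2h^2=\mathrm{med}^2/\log N$, where $\mathrm{med}$ is the median distance between the current particles [17].

**Corollary 4.** *Under Assumption 1, every rest point of SVGD with the median heuristic and $\mathrm{med}>0$ satisfies $\mathcal W_1(\mu_x,\pi)\ge c/(\log N)^2$.*

### 4.4 Wide Kernels

For wide kernels and a Gaussian target, the loss of accuracy can be proved for every trajectory. The obstruction is the classical one for equal-weight quadrature, which goes back to Bernstein [5].

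**Proposition 1.** *Let $\pi$ be the standard Gaussian on the line. There is an absolute constant $c>0$ such that, for every $N$ and all sufficiently large $h$ (depending on $N$), every solution of* (Flow) *satisfies*

$$\limsup_{t\to\infty}\mathcal W_1(\mu_{X_t},\pi)\ge c/\log N.$$

## 5 Conclusion and Future Directions

The self-interaction that makes finite-particle SVGD dissipative also limits its resolution. At rest, the Gaussian kernel converts $N$ particles into logarithmic accuracy, and on the line into $\Theta(\log N)$ points.

Three questions remain open here. We have not proved that stable rest points exist for every $N$; our existence result concerns saturated rest points on the line. We have not determined the error of stable rest points between $1/\log N$ and $1/\sqrt{\log N}$. Finally, outside Proposition 1, we have not excluded accurate limit sets on which the particles move forever.

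# A Properties of Slow Configurations

Write $\mu=\mu_x$, let $B_r$ be the closed ball of radius $r$ about the origin, and put $y^j=x^j+h^2\nabla V(x^j)$. Then (1) becomes

$$v(z)=\frac1{Nh^2}\sum_j(z-y^j)K(z,x^j). \tag{A.1}$$

**Lemma A.1.** *There is $C_0$ such that $S:=C_0h\sqrt\Lambda\ge\max(1,h_0)$, and every configuration of speed at most $1/N$ has $|x^j|,|y^j|\le S$ for all $j$.*

*Proof.* Let $\rho_j=\sum_lK(x^j,x^l)\in[1,N]$ and $a=m/(12(1+Lh_0^2))$. Choose $i$ maximizing $\rho_ie^{a|x^i|^2}$. Set $s=|x^i|$ and $r_j=|x^j-x^i|$. Since $s^2-|x^j|^2\le2sr_j$, maximality gives $\rho_j\le\rho_ie^{2asr_j}$.

Tile $\mathbb R^d$ by cubes of diameter $h$. If a cube holds $k$ particles, each of them has $\rho_j\ge ke^{-1/2}$. The sum of $1/\rho_j$ over any one cube is therefore at most $e^{1/2}$. Using $2asr\le r^2/8h^2+8a^2s^2h^2$, we get

$$\frac1{\rho_i}\sum_je^{-r_j^2/4h^2}\le e^{8a^2s^2h^2}\sum_j\frac{e^{-r_j^2/8h^2}}{\rho_j}\le Ce^{8a^2s^2h^2}.$$

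Let $\bar r=\rho_i^{-1}\sum_jK(x^i,x^j)r_j$. By Jensen's inequality, the left side is at least $e^{\bar r^2/4h^2}$. Hence $\bar r\le Ch+6ash^2$.

Suppose $s\ge1$. The speed bound and Assumption 1 give

$$-1\le\frac N{\rho_i}\Big\langle\frac{x^i}s,v(x^i)\Big\rangle\le(h^{-2}+L)\bar r-ms+m'\le\frac Ch-\frac{ms}2 .$$

So $s\le C/h$, which also holds if $s<1$. Finally, $e^{a|x^j|^2}\le\rho_je^{a|x^j|^2}\le Ne^{as^2}$. Thus $|x^j|^2\le C(\log N+h^{-2})$. The bound on $y^j$ follows because $\nabla V$ is Lipschitz. ∎

Set $\Gamma=S^2/h^2=C_0^2\Lambda\ge1$. For an integer $D\ge1$, define

$$K_D(z,y)=e^{-(|z|^2+|y|^2)/2h^2}\sum_{k<D}\frac{(\langle z,y\rangle/h^2)^k}{k!}.$$

Let $v_D$ be (A.1) with $K_D$ in place of $K$. Then $v_D(z)=h^{-2}e^{-|z|^2/2h^2}P_D(z)$, where $P_D:\mathbb R^d\to\mathbb R^d$ is polynomial of degree at most $D$.

**Lemma A.2.** *For $|y|\le S$,*

$$|K-K_D|(z,y)\le\Big(\frac{e\Gamma|z|}{DS}\Big)^D.$$

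*If the speed is at most $1/N$ and $|z|\le2S$, then $h^2|v-v_D|(z)$ is at most $3S$ times the same quantity.*

*Proof.* Let $t=\langle z,y\rangle/h^2$, so that $|t|\le\Gamma|z|/S$. The Taylor remainder of $e^t$ is at most $e^{|t|}(e|t|/D)^D$, and the Gaussian prefactor is at most $e^{-|t|}$. For the second claim, use $|z-y^j|\le3S$. ∎

# B The Main Theorems

We use the following published results.

- **Bézout** [9]. A polynomial map $\mathbb R^d\to\mathbb R^d$ of degree at most $D$ has at most $D^d$ zeros at which its Jacobian is invertible.
- **Remez** [8]. If $p$ is a univariate polynomial of degree at most $D$, and $E$ is a subset of positive measure of an interval $I$, then $\sup_I|p|\le(4|I|/|E|)^D\sup_E|p|$.
- **Wongkew** [26]. Let $Z$ be the zero set of a nonzero polynomial of degree at most $D$ on $\mathbb R^d$. For $\delta\le r/D$, the $\delta$-neighborhood of $Z\cap B_r$ has volume at most $C_dD\delta r^{d-1}$.
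- **Transport and information.** Under Assumption 1, $\pi$ satisfies a logarithmic Sobolev inequality [7, 23]. By [21], it follows that $\mathcal W_2^2(\nu,\pi)\le C\int|\nabla\nu+\nu\nabla V|^2/\nu$ for smooth positive densities $\nu$ with finite second moment.

## B.1 Proof of Theorem 1

**§ The line.** Every particle is a zero of the entire function

$$f(z)=\sum_j(z-y^j)\exp\Big(\frac{zx^j-(x^j)^2/2}{h^2}\Big).$$

At $z_0=2S$, each factor $z_0-y^j$ is at least $S$. On the circle $|z-z_0|=3eS$, we thus have $|f(z)|\le(3e+3)e^{3e\Gamma}f(z_0)$. All particles are within $3S$ of $z_0$, so Jensen's formula gives $M\le3e\Gamma+\log(3e+3)$. This proves (a).

**§ The Jacobian.** For (b), differentiate (1) to get

$$(Ju)^i=\nabla v(x^i)u^i+\frac1N\sum_jH(x^i,x^j)u^j, \tag{B.1}$$

where

$$H(z,y)=K(z,y)\Big[\Big(\frac{z-y}{h^2}-\nabla V(y)\Big)\frac{(z-y)^\top}{h^2}-\frac I{h^2}-\nabla^2V(y)\Big].$$

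The vectors $u$ for which $u^i$ depends only on the position $x^i$ form a $J$-invariant subspace. We identify it with $L^2(\mu;\mathbb R^d)$, which has dimension $Md$, and write $\bar J$ for the restriction of $J$.

Let $H_D$ be $H$ with the factor $K$ replaced by $K_D$. As a function of $z$, each entry of $H_D$ is $e^{-|z|^2/2h^2}$ times a polynomial of degree at most $D+1$. The operator with kernel $H_D$ on $L^2(\mu;\mathbb R^d)$ therefore has rank at most $d(D+2)^d$.

Let $Q\ge1$ bound $\|\nabla v\|$ and $\|\nabla^2v\|$ on $B_{2S}$, and $\|H\|$ on $B_S\times B_S$. These quantities are bounded by polynomials in $S$ and $1/h$, so we may take $Q\le C\Gamma^C$.

Choose $D=\lfloor c_1M^{1/d}\rfloor$, where $(1+3^dd)c_1^d=1/2$. If the constant in $M\ge C\Lambda^d$ is large, then $D/\Gamma$ is as large as we wish. By Lemma A.2 and the identity

$$h^2\nabla_z(K-K_D)=y(K-K_{D-1})-z(K-K_D),$$

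we may then assume

$$\|v-v_D\|_{C^1(B_{2S})}\le e^{-4D},\qquad\sup_{B_S\times B_S}\|H-H_D\|\le e^{-4D},\qquad4Q\le e^{D/16d}. \tag{B.2}$$

**§ Few survivors are regular.** Let $\eta=e^{-D}$. Call a particle position $q$ *regular* if all singular values of $\nabla v(q)$ are at least $\eta$. Put $\varrho=\eta/4Q\ge e^{-2D}$.

Within distance $2\varrho$ of a regular $q$, we have $\|\nabla v-\nabla v(q)\|\le\eta/2$, so $q$ is the only zero of $v$ there. The closed balls of radius $\varrho$ about the regular positions are therefore disjoint.

On such a ball, (B.2) shows that the map $z\mapsto z-\nabla v(q)^{-1}v_D(z)$ has derivative of norm at most $1/2$. It moves $q$ by at most $e^{-3D}\le\varrho/2$. Hence it has a fixed point in the ball, which is a zero of $P_D$ with invertible Jacobian. By Bézout's theorem, there are at most $D^d$ regular positions.

**§ From singular values to eigenvalues.** At each other position $q$, choose a unit vector $n_q$ with $|\nabla v(q)n_q|<\eta$. Consider the span of the functions $n_q\mathbf 1_{\{q\}}$, intersected with the null space of the operator with kernel $H_D$. This subspace has dimension at least

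$$M-D^d-d(D+2)^d\ge M/2 .$$

On it, $\bar J$ has norm at most $\eta+e^{-4D}\le2\eta$. On the whole space, $\|\bar J\|\le2Q$. For complex $\zeta$ with $|\zeta|=\eta$, Hadamard's inequality gives

$$|\det(\bar J-\zeta)|\le\eta^{M/2}(3Q)^{Md}\le e^{-7DM/16}.$$

Averaging the logarithm over this circle yields

$$\sum_\lambda\log\max(|\lambda|,\eta)\le-\tfrac7{16}DM,$$

where $\lambda$ runs over the $Md$ eigenvalues of $\bar J$. If fewer than $M/4$ of them had modulus at most $e^{-D/8d}$, the sum would be at least $-DM/4-DM/8=-\frac6{16}DM$. This contradiction proves (b). ∎

## B.2 Proof of Theorem 2

It suffices to prove the second statement, since $r=1$ gives the first. Let $D=\lceil A\Gamma\rceil$, where $A$ is a large constant depending only on $d$. We choose the constant $C$ in the speed bound after $A$, and so large that $2^{-C\Lambda}\le1/N$. The lemmas of Appendix A then apply.

**§ The polynomial is not small.** Let $p$ be the first component of $P_D$, and let $z_0=(2S,0,\dots,0)$. Every term in (A.1) has a positive first component at $z_0$, and $h^2v_1(z_0)\ge Se^{-9\Gamma/2}$. For large $A$, Lemma A.2 gives

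$$p(z_0)\ge Se^{-9\Gamma/2}-3S(2e/A)^D>Se^{-D}. \tag{B.3}$$

Let $E\subset B_r$ have at least half the volume of $B_r$. The directions from $z_0$ that meet $B_r$ have spherical measure at most $C(r/S)^{d-1}$, and $B_r$ lies within $3S$ of $z_0$. By integration in polar coordinates, some ray from $z_0$ meets $E$ in a set of length at least $cr$. Remez's inequality on this ray gives

$$|p(z_0)|\le(C_1S/r)^D\sup_E|p|,$$

with $C_1$ depending only on $d$. Set $\eta=S\,(r/(eC_1S))^D$. By (B.3), the set $\{|p|\le\eta\}$ occupies less than half of $B_r$.

**§ The polynomial is small at the particles.** If $x^i\in B_{2r}$, then $|x^i|\le S$ and Lemma A.2 give

$$|p(x^i)|\le e^{\Gamma/2}h^2|v(x^i)|+3Se^{\Gamma/2}\Big(\frac{2er}{AS}\Big)^D.$$

The second term is at most $\eta/2$ for large $A$. Once $C\Lambda\ge D$, the speed is at most $(r/S)^D2^{-C\Lambda}$. The first term is thus also at most $\eta/2$ for large $C$. Hence $|p(x^i)|\le\eta$.

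**§ Concluding the proof.** Let $Z=\{p^2=\eta^2\}$. By (B.3), this is the zero set of a nonzero polynomial of degree at most $2D$. Put $\delta=cr/D$.

Suppose that $z\in B_r$ has $|p(z)|>\eta$ and is within $\delta$ of a particle. The segment from $z$ to that particle meets $Z\cap B_{2r}$. By Wongkew's theorem, such points occupy at most a quarter of $B_r$ when $c$ is small.

At least a quarter of $B_r$ is therefore farther than $\delta$ from every particle. For any probability measure $\mu'$ supported on the particles,

$$\mathcal W_1(\mu',\pi)\ge\tfrac14\,\delta\,|B_r|\min_{B_r}\pi\ge ce^{-Lr^2}/\Lambda,$$

where we used $r\ge1$ and $V\le C+Lr^2$ on $B_r$. ∎

## B.3 Proof of Theorem 3

Here $h$ is fixed and $n=\log N$. By Lemma A.1, $S\asymp\sqrt n$, and $|\nabla V|\le C\sqrt n$ at every particle.

**§ Stein's identity at low frequencies.** Let $\omega\sim\mathcal N(0,h^{-2}I)$, and define

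$$\Psi(\omega)=\int(\mathrm i\omega-\nabla V(y))\,e^{\mathrm i\langle\omega,y\rangle}\mu(dy),\qquad\varepsilon^2=\mathbb E|\Psi(\omega)|^2 .$$

Thus $\varepsilon$ is the kernel Stein discrepancy. Since $v(z)=\mathbb E[e^{-\mathrm i\langle\omega,z\rangle}\Psi(\omega)]$ and $v$ vanishes at the particles,

$$\varepsilon^2=\int(\operatorname{div}v-\langle\nabla V,v\rangle)\,d\mu=\int\operatorname{div}v\,d\mu. \tag{B.4}$$

By (B.1), $\operatorname{tr}J=N\varepsilon^2-\int(d/h^2+\Delta V)\,d\mu$. At a stable rest point this trace is nonpositive, so $\varepsilon^2\le C/N$.

At a saturated rest point, only positions holding a single particle can contribute positively to (B.4). Cauchy–Schwarz gives $|v'|\le\varepsilon/h$, and hence $\varepsilon\le M/(Nh)$. By Theorem 1(a), we again have $\varepsilon^2\le C/N$.

Let $T=\sqrt n/h$. The density of $\omega$ is at least $cN^{-1/2}$ on $B_T$, so $\int_{B_T}|\Psi|^2\le CN^{-1/2}$. By Fourier inversion and Cauchy–Schwarz, every $f\in L^2$ with Fourier transform supported in $B_T$ satisfies

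$$\Big|\int(\nabla f-f\nabla V)\,d\mu\Big|\le CN^{-1/4}\|f\|_{L^2}. \tag{B.5}$$

Fix a probability density $g$ with Fourier transform supported in $B_1$, such that

$$g(z)\asymp(1+|z|)^{-d-4},\qquad|\nabla g|\le Cg .$$

To obtain one, convolve $(1+|z|^2)^{-(d+4)/2}$ with a nonzero, nonnegative Schwartz function whose Fourier transform is supported in $B_1$, and normalize.

**§ The number of survivors.** We may assume that $N$ is large. Suppose $M\le(\beta'n)^d$. Put $\ell=\beta\sqrt n$ and $k=\lfloor M^{1/d}\rfloor$. The small constants $\beta$ and then $\beta'$ are chosen below.

The trigonometric polynomials with frequencies in $(2\pi/\ell)\{0,\dots,k\}^d$ form a space of dimension $(k+1)^d>M$. Some nonzero element $\Theta$ therefore vanishes at all particles. Normalize $|\Theta|^2$ to have mean $1$ on $[0,\ell]^d$; then $|\Theta|^2\le2^dM$. Define

$$f_t(z)=|\Theta(z+t)|^2g(z),\qquad G(t)=\int f_t\,d\mu .$$

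The Fourier transform of $f_t$ is supported within radius $1+2\pi\sqrt d\,k/\ell$. This is at most $T$ if $\beta'/\beta$ is small. Moreover,

$$\nabla G(t)=\int(\nabla f_t-f_t\nabla V)\,d\mu+\int f_t\Big(\nabla V-\frac{\nabla g}g\Big)d\mu .$$

By (B.5), $|\nabla G|\le CMN^{-1/4}+C\sqrt n\,G$. Since $G(0)=0$, Grönwall's inequality gives

$$G(t)\le Cn^{d+1/2}N^{-1/4+C\beta}\qquad\text{for }t\in[0,\ell]^d .$$

Choose $\beta$ so that $C\beta\le1/8$. The mean of $G$ over $[0,\ell]^d$ equals $\int g\,d\mu\ge cn^{-(d+4)/2}$, which contradicts the last bound for large $N$. Hence $M>(\beta'n)^d$.

**§ The Wasserstein bound.** Let $\delta=1/T$, $g_\delta=\delta^{-d}g(\cdot/\delta)$ and $\nu=\mu*g_\delta$. Then $\mathcal W_2(\mu,\nu)\le C\delta$. Write $\nabla\nu+\nu\nabla V=R_1+R_2$, where

$$R_1(z)=\int(\nabla V(z)-\nabla V(y))\,g_\delta(z-y)\,\mu(dy),$$

$$R_2(z)=\int\big(\nabla g_\delta(z-y)+\nabla V(y)g_\delta(z-y)\big)\,\mu(dy).$$

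By Cauchy–Schwarz, $\int|R_1|^2/\nu\le CL^2\delta^2$.

Applying (B.5) to $g_\delta(z-\cdot)$ gives $|R_2|\le CN^{-1/4}\delta^{-d/2}$. On $B_{2S}$ we have $\nu\ge cn^{-C}$, so $\int_{B_{2S}}|R_2|^2/\nu\le Cn^CN^{-1/2}$.

We also have $|R_2|\le C\sqrt n\,\nu$ everywhere. The complement of $B_{2S}$ has $\nu$-mass at most $C(\delta/S)^4$, so it contributes at most $Cn^{-3}$.

Altogether, $\int|\nabla\nu+\nu\nabla V|^2/\nu\le C/n$. The transport inequality and the triangle inequality give $\mathcal W_2(\mu,\pi)\le C/\sqrt n$.

**§ Existence on the line.** Let $\mathcal C=\{-R\le x^1\le\dots\le x^N\le R\}$. If $x^N=R$ and $V'(R)\ge0$, then, with $r_j=R-x^j$,

$$Nv(R)\le\sum_je^{-r_j^2/2h^2}\big((h^{-2}+L)r_j-V'(R)\big)\le CN-V'(R).$$

Choose $R$ so large that $v(R)\le-1$ on this face and, symmetrically, $v(-R)\ge1$ on the face $x^1=-R$. For $0<s<1/N$, the field $F^s(x)=(v(x^i)+si)_{i\le N}$ points strictly inward across every face of $\mathcal C$.

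By Brouwer's theorem, $x\mapsto\operatorname{proj}_{\mathcal C}(x+F^s(x))$ has a fixed point. There, $F^s$ is a nonnegative combination of the outward normals of the active faces, and it has negative inner product with each of them. So $F^s=0$ and no face is active.

At this point $x^i<x^{i+1}$ and $v(x^{i+1})-v(x^i)=-s$. Hence $v'$ is negative somewhere between any two neighbors. Let $s\to0$ along a convergent subsequence. The limit is a rest point, and $v'\le0$ wherever two neighbors have merged. ∎

# C Proofs of Results for Applications

## C.1 Convergent Runs

*Proof of Corollary 1.* The limit of a convergent solution is a rest point.

On the line, the gap $\Delta$ between two particles solves $\dot\Delta=a(t)\Delta$, where $a(t)$ is the average of $v'$ between them. In particular, it never vanishes. If both particles tend to $q$, then $a(t)$ tends to the value $v'(q)$ of the limiting configuration, which must therefore be nonpositive. So the limit is saturated, and Theorems 1(a) and 3 apply.

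In any dimension, the time-one map of (Flow) is a $C^1$ diffeomorphism. For such a map, the initial points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set [15]. For almost every initial configuration, the limit is thus stable if it exists, and Theorems 2 and 3 apply. ∎

*Proof of Corollary 2.* Suppose $x_k\to x$. Summing (SA) and dividing by $\tau_k$ gives $\boldsymbol b(x)=0$.

In [14], $P_k=U_k+\varepsilon_k$, where the $U_k$ are martingale differences with bounded second moments, and $\sum\gamma_k^2<\infty$. Hence $\sum\gamma_kU_k$ converges almost surely. On the event that the iterates are bounded, the conditional second moment of $\varepsilon_k$ is $O(\gamma_k)$. It follows that $\sum\gamma_k|\varepsilon_k|^2<\infty$ almost surely on this event. By Cauchy–Schwarz, $\sum_{j\le k}\gamma_j|\varepsilon_j|=O(\sqrt{\tau_k})$. ∎

## C.2 Stopping Rules

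*Proof of Corollary 3.* Apply Theorem 2 with $r=\min\{S,\sqrt{a\log N/2L}\}$, which is at least $1$ for large $N$. The ratio $r/2S$ is bounded below, so the speed threshold is at least $N^{-C_a}$. Below this threshold, $\mathcal W_1(\mu_x,\pi)\ge cN^{-a/2}/\log N>N^{-a}$ for large $N$. ∎

## C.3 The Median Heuristic

*Proof of Corollary 4.* Since $\pi$ has a bounded density, the claim is immediate for bounded $N$.

The distance between two independent draws from $\pi$ is almost surely positive and finite. By weak continuity, there is $\epsilon_0>0$ such that $\mathcal W_1(\mu_x,\pi)\le\epsilon_0$ implies $c\le\mathrm{med}\le C$ for all large $N$. In that case $h^2\asymp1/\log N$, so Assumption 2 holds and $\Lambda\le C(\log N)^2$. The configuration is a rest point for this value of $h$, and Theorem 2 applies. If $\mathcal W_1(\mu_x,\pi)>\epsilon_0$, there is nothing to prove. ∎

## C.4 Wide Kernels

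*Proof of Proposition 1.* Let $k=\lceil\log N\rceil$ and $D=32k$.

**The first $D$ moments cannot all match.** Suppose that $\mu_x$ and $\pi$ have the same moments up to order $D$, and let $R=\max_i|x^i|$. From $R^{2k}/N\le(2k-1)!!\le(2k)^k$ we get $R^2\le2ek$. From $R^{32k}\ge(32k-1)!!\ge(16k/e)^{16k}$ we get $R^2\ge16k/e$. Since $16/e>2e$, this is impossible.

**Accurate configurations are nondegenerate.** The density of $\pi$ is less than $1/2$, so a measure with at most $D$ atoms is at $\mathcal W_1$-distance at least $1/4D$ from $\pi$. Every configuration in the compact set

$$\mathcal G=\{x:\mathcal W_1(\mu_x,\pi)\le1/5D\}$$

therefore has more than $D$ distinct points.

Let $p_j$ be the orthonormal Hermite polynomials of $\pi$. By compactness, there is $\kappa>0$ with the following two properties on $\mathcal G$. The Gram matrix of $p_0,\dots,p_{D-1}$ in $L^2(\mu_x)$ is at least $\kappa I$. The vector $(\int p_{j+1}\,d\mu_x)_{j<D}$ has norm at least $\kappa$.

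**A Lyapunov function on $\mathcal G$.** Define $q\in(0,1)$ by $q/(1-q^2)=h^{-2}$, and set $e_j(z)=e^{-qz^2/2(1+q)}p_j(z)$. Mehler's formula [16] reads

$$K(z,y)=\sqrt{1-q^2}\sum_{j\ge0}q^je_j(z)e_j(y).$$

Consequently,

$$v=\sqrt{1-q^2}\sum_{j\ge0}q^ja_je_j,\qquad a_j=\int(e_j'-ze_j)\,d\mu_x .$$

The following estimates, as $q\to0$, are uniform over $\mathcal G$ and over a bounded interval containing its particles. We have $e_j=p_j+O(q)$ and

$$e_j'-ze_j=-\sqrt{j+1}\,p_{j+1}+O(q),\qquad(e_j'-ze_j)'=-(j+1)p_j+O(q).$$

Let $u=(q^ja_j)_{j<D}$ and $p=\sum_{j<D}u_jp_j$. For small $q$, we have $|u|\ge\kappa q^{D-1}/2$. The terms of $v$ with $j\ge D$ sum to $O(q^D)=O(q|u|)$, and hence $v=p+O(q|u|)$.

Set $\mathcal E=\sum_{j<D}q^ja_j^2/(2j+2)\ge0$. While the solution is in $\mathcal G$,

$$\frac{d\mathcal E}{dt}=\int\sum_{j<D}\frac{u_j}{j+1}(e_j'-ze_j)'\,v\,d\mu_x=-\int p^2\,d\mu_x+O(q|u|^2)\le-\frac\kappa2|u|^2 ,$$

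provided $q$ is small. The right side is bounded away from zero, so no solution stays in $\mathcal G$ for all large times. ∎
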